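# On lower bounds at the Tracy–Widom scale for sketches with i.i.d. rows and bounded moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching replaces an $n\times d$ dataset by a random $k\times d$ summary. For the Gaussian sketch with $k$ proportional to $d$, the Tracy–Widom law describes the distortion on the scale $d^{-2/3}$. We ask how far a favourable dataset or a data-aware sampling scheme can improve on this. We consider all unbiased sketches with independent, identically distributed rows. If the standardized linear functionals of a sketched row have bounded $p$th moments, $4\le p\le 6$, the largest reduction in distortion attainable with non-vanishing probability has order exactly $d^{-(1-2/p)}$. Six moments therefore confine any gain to the Tracy–Widom window, and fewer do not. For the convergence of the basic sketched least-squares iteration, a bounded fourth moment limits the saving in sketch size to $O(d^{1/3})$ rows, which is also optimal. With no moment condition beyond unbiasedness we obtain $O(d^{1/2})$. The bounds are non-asymptotic, and require neither concentration of quadratic forms nor the Marchenko–Pastur law.

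## 1 Introduction

A sketching algorithm multiplies a tall $n\times d$ data matrix $A$ by a random $k\times n$ matrix $S$ and computes with $SA$. Ahfock, Astle and Richardson (2022) studied two measures of its reliability: the probability that $S$ is an $\epsilon$-subspace embedding, and the probability that an iterative solver preconditioned by the sketch converges. For the Gaussian sketch they approximated both by the Tracy–Widom law. They gave no such description for uniform row sampling, whose behaviour depends on the dataset. It was clearly worse than the Gaussian sketch in their experiments.

This suggests that their approximation may mark a limit on what sampling can achieve. Lower bounds for oblivious sketches, such as that of Nelson and Nguyen (2014), concern the worst dataset. The question here concerns the best dataset, with the sampling probabilities tuned to it.

We answer it for unbiased sketches with i.i.d. rows, in terms of the moments of one-dimensional projections of a sketched row. Theorem 1 limits the gain in distortion when $k$ is proportional to $d$. Theorem 2 treats the smallest singular values for all $k\ge 2d$, and hence the convergence probability. Theorem 3 gives matching datasets. In particular, when only $p<6$ moments are controlled, uniform sampling can beat the Gaussian sketch by an unbounded number of Tracy–Widom standard deviations.

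Most earlier work on rows with dependent coordinates shows that the spectrum is not too wide. Under weak moment conditions the smallest eigenvalue is at least $1-C\sqrt{d/k}$ (Yaskov, 2014; Koltchinskii and Mendelson, 2015; Oliveira, 2016). The exact edges have been obtained under concentration of projections (Chafaï and Tikhomirov, 2018). Tracy–Widom limits for the largest eigenvalue were recently proved under concentration of quadratic forms on the Frobenius scale (Chen and Lyu, 2026), and with fluctuating row norms (Ma, Yu and Zhou, 2026). Those theorems identify the limit law, but in the isotropic case their hypotheses force a Marchenko–Pastur spectrum. Our hypotheses allow mixtures, block structure and heterogeneous row norms, for which that spectrum need not arise.

The closest work in our direction is that of Mourtada (2020, 2022). He combined a leave-one-out identity with Jensen's inequality to show that Gaussian design nearly minimizes the expected trace of the inverse, or ridge-regularized inverse, of a sample covariance matrix. We start from the same identity. The new step is to use it within $d^{-2/3}$ of a spectral edge, on an event that may have small probability, without a local law.

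## 2 Sketching

### 2.1 Sketches with independent rows

Let $A$ have rank $d$, and let the columns of $U$ be an orthonormal basis of its column space.

**Definition 1.** $S$ is an *unbiased i.i.d. sketch* for $A$ if the rows of $\sqrt k\,SU$ are independent copies of a vector $x\in\mathbb R^d$ with $\mathbb E\,xx^{\mathsf T}=I_d$. Its moment constants are
$$K_p=\sup_{\|v\|=1}\mathbb E|v^{\mathsf T}x|^p .$$

The distribution of $S$ may depend on $A$. Examples include:

- the Gaussian sketch, and sparse sketches with i.i.d. centred entries of variance $1/k$;
- row sampling with replacement, with any positive probabilities and the usual rescaling;
- the Hadamard sketch of Ahfock et al. (2022), conditionally on its random signs.

For the uniform sketch, $K_4$ is the largest uncentred kurtosis of a linear combination of the columns of $A$. The Clarkson–Woodruff sketch and sampling without replacement are not covered.

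### 2.2 Operating characteristics

Put $M=U^{\mathsf T}S^{\mathsf T}SU$. The sketch is an $\epsilon$-subspace embedding if all eigenvalues of $M$ lie in $[1-\epsilon,1+\epsilon]$. The iteration
$$\beta^{(j+1)}=\beta^{(j)}+(A^{\mathsf T}S^{\mathsf T}SA)^{-1}A^{\mathsf T}(y-A\beta^{(j)})\tag{1}$$
is defined and converges from every starting value exactly when $\lambda_{\min}(M)>1/2$. We call the probability of this event the convergence probability.

For the Gaussian sketch the critical distortion and critical sketch size are
$$\epsilon_*=2\sqrt{d/k}+d/k,\qquad k_*=(6+4\sqrt2)\,d .$$
By Theorems 1 and 2 of Ahfock et al. (2022), the two success probabilities pass from zero to one over windows of order $d^{-2/3}$ in $\epsilon$ and $d^{1/3}$ in $k$.

## 3 Lower bounds

### 3.1 Embedding probability

**Theorem 1.** *Let $K,\Lambda\ge1$ and $4\le p\le6$. Suppose that $S$ is an unbiased i.i.d. sketch with $d\le k\le\Lambda d$ and $K_p\le K$. Then for all $t>0$,*
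$$\Pr\left(\lambda_{\max}(M)\le 1+\epsilon_*-t\,d^{-(1-2/p)}\right)\le C\,t^{-3/4},$$
*where $C$ depends only on $K$ and $\Lambda$. In particular, this bounds the embedding probability at $\epsilon=\epsilon_*-t\,d^{-(1-2/p)}$.*

All proofs are in the supplementary material. At $p=6$ the scale is $d^{-2/3}$. The idea is that a spectrum ending too early forces the sampled rows to look systematically different from a fresh row. Stability of the resolvent makes such a difference unlikely.

### 3.2 Convergence probability

At the lower edge four moments suffice, and we can also count the small singular values.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S$ be an unbiased i.i.d. sketch with $k\ge2d$, let $0<\delta\le1$, and suppose that*
$$1\le r\le c\,d\,\max\left\{\delta^{3/2}K_4^{-1/2},\ \delta^2\sqrt{d/k}\right\}.$$
*Then, with probability at least $1-e^{-r}$, more than $r$ singular values of $SU$ are smaller than $1-(1-\delta)\sqrt{d/k}$.*

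The value $K_4=\infty$ is allowed. For bounded $K_4$, the count $d\delta^{3/2}$ has the order given by the Marchenko–Pastur density. The theorem applies down to $\delta$ of order $d^{-2/3}$, with no logarithmic loss.

To apply it to (1), take $1-\delta=\sqrt{k/k_*}$. The singular value threshold is then $2^{-1/2}$, and $\delta\ge(k_*-k)/(2k_*)$.

**Corollary 1.** *For an unbiased i.i.d. sketch of size $k=k_*-t\,d^{1/3}\ge2d$ with $t>0$, the convergence probability is at most*
$$\exp\left(1-c\max\left\{t^{3/2}K_4^{-1/2},\ t^2d^{-1/3}\right\}\right),$$
*where $c>0$ is absolute.*

## 4 Uniform sketch

The uniform sketch attains the scales above. Every dataset in the next theorem has maximum leverage score at most $d2^{-d}$, and so satisfies the vanishing leverage assumption of Ahfock et al. (2022).

**Theorem 3.** *Let $S$ be the uniform sketch and let $d\to\infty$.*

*(a) Let $d/k\to\alpha\in(0,1)$, $4\le p<6$ and $0<\eta<1$. There are datasets with $K_p\le30$, and a constant $c>0$, for which the embedding probability at $\epsilon=\epsilon_*-c\,d^{-(1-2/p)}$ is at least $1-\eta-o(1)$. For the Gaussian sketch this probability tends to zero.*

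*(b) There are datasets with $K_4\le3$ and $K_6\le15$ for which the following have positive limits for every fixed $t>0$: the embedding probability at $\epsilon=\epsilon_*-t\,d^{-2/3}$ when $d/k\to\alpha\in(0,1)$, and the convergence probability when $k=\lfloor k_*-t\,d^{1/3}\rfloor$.*

*(c) There are datasets with $K_4\le6$ whose convergence probability at $k=5d$ is at least $(1-o(1))2^{-5d}$.*

Parts (a) and (b) show that the scale in Theorem 1 is optimal for every $p\in[4,6]$, and that further moments do not improve it. In (a), a little of the variance is carried by rows that the sketch usually misses, which shrinks the spectrum. Shrinkage helps at the upper edge and hurts at the lower edge, which explains why the two edges need different moment conditions.

Part (b) also shows that $d^{1/3}$ is optimal in Corollary 1. In (c), $t$ has order $d^{2/3}$, so $t^{3/2}$ cannot be replaced by a higher power over the whole range of the corollary.

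## 5 Conclusion

Among unbiased i.i.d. sketches with $k$ proportional to $d$, the Gaussian sketch is optimal up to a constant multiple of its own fluctuation window, on every dataset meeting the relevant moment bound. For the distortion that bound is on the sixth moment, and it cannot be lowered. For convergence of (1), the fourth moment is enough.

We have not shown that the Tracy–Widom distribution function is itself an upper bound within the window, and we do not claim that the tail $t^{-3/4}$ is optimal. Without a fourth moment bound, the largest possible saving in sketch size lies between orders $d^{1/3}$ and $d^{1/2}$, and we leave its order open.

## References

Ahfock, D., Astle, W.J., Richardson, S.: On randomized sketching algorithms and the Tracy–Widom law. arXiv:2201.00450 (2022)

Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2 (2002)

Chafaï, D., Tikhomirov, K.: On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Relat. Fields 170 (2018)

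Chen, G., Lyu, X.: Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416 (2026)

Feldheim, O.N., Sodin, S.: A universality result for the smallest eigenvalues of certain sample covariance matrices. Geom. Funct. Anal. 20 (2010)

Friedman, J.: Some geometric aspects of graphs and their eigenfunctions. Duke Math. J. 69 (1993)

Koltchinskii, V., Mendelson, S.: Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. (2015)

Krein, M.G.: On the trace formula in perturbation theory. Mat. Sbornik 33 (1953)

Ma, Y., Yu, L., Zhou, W.: Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge. arXiv:2612.24223 (2026)

Mourtada, J.: Contributions à l'apprentissage statistique. Ph.D. thesis, Institut Polytechnique de Paris (2020)

Mourtada, J.: Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist. 50 (2022)

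Nelson, J., Nguyen, H.L.: Lower bounds for oblivious subspace embeddings. ICALP (2014)

Oliveira, R.I.: The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields 166 (2016)

Rogers, W.H., Wagner, T.J.: A finite sample distribution-free performance bound for local discrimination rules. Ann. Statist. 6 (1978)

Yaskov, P.: Lower bounds on the smallest eigenvalue of a sample covariance matrix. Electron. Commun. Probab. 19 (2014)

## Supplementary Material

### S1 Rank-one perturbations

Let $x_1,x_2,\dots$ be independent copies of $x$, and put $W_j=\sum_{i\le j}x_ix_i^{\mathsf T}$, so that $M=W_k/k$. Write $\mathbb E_x$ for expectation over a fresh copy. For $B\succeq0$ and $p\ge2$, Minkowski's inequality in an eigenbasis gives
$$\mathbb E(x^{\mathsf T}Bx)^{p/2}\le K_p(\operatorname{tr}B)^{p/2}.\tag{S.1}$$

For real symmetric $V$ and non-real $z$, define
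$$R(z;x,V)=\frac{\det(V+xx^{\mathsf T}-z)}{\det(V-z)}=1+x^{\mathsf T}(V-z)^{-1}x=\frac1{1-x^{\mathsf T}(V+xx^{\mathsf T}-z)^{-1}x}.$$
The last two expressions give
$$\begin{aligned}\sum_{i\le j}R(z;x_i,W_j-x_ix_i^{\mathsf T})^{-1}&=j-d-z\operatorname{tr}(W_j-z)^{-1},\\ z\,\mathbb E_xR(z;x,W_j)&=z+z\operatorname{tr}(W_j-z)^{-1}.\end{aligned}\tag{S.2}$$
The traces cancel on addition. The Gaussian edges enter through the following inequality for $j\ge d$, which follows from $|j-d+z|\le j-d+|z|$:
$$\operatorname{Re}\frac{j-d+z}{\sqrt z}\le2\sqrt j-\frac{d-(\sqrt j-\sqrt{|z|})^2}{\sqrt{|z|}}.\tag{S.3}$$

We use two spectral parameters, so that a difference of real parts controls the imaginary parts. Fix
$$\kappa=1/40,\qquad\omega_a=-a+\mathrm i\kappa\quad(a=1,2),\qquad\chi(u)=\min\{1,(1-u)_+\}.$$

**Lemma S.1.** *Let $H$ be real symmetric and $y$ a real vector. Put*
$$\nu=y^{\mathsf T}\mathbf 1_{(-\infty,0)}(H)\,y,\qquad\Delta=\operatorname{tr}\chi(H)-\operatorname{tr}\chi(H+yy^{\mathsf T}).$$
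*Then $0\le\Delta\le1$ and $|R(\omega_a;y,H)|^{-1}\le1+2\nu/\kappa$.*

*Further, let $w_a=\beta e^{\gamma_a}R(\omega_a;y,H)$, where $\beta>0$ and the $\gamma_a$ are complex with $|\gamma_a|\le\gamma$. Put $g=\gamma+\nu/\kappa$. One can write $w_a=e^{\rho_a+\mathrm i\vartheta_a}$ and find $Q\in[\Delta/4,1]$ such that*
$$\vartheta_a^2\le2\kappa^2Q^2+2g^2,\qquad(\rho_1-\rho_2)^2\ge Q^2/18-4g^2.\tag{S.4}$$

*Proof.* Put $H'=H+yy^{\mathsf T}$. By interlacing, the intervals $[\lambda_i(H),\lambda_i(H'))$ are disjoint. Let $\xi$ be the indicator of their union, the spectral shift function of Krein (1953). Then $\operatorname{tr}f(H')-\operatorname{tr}f(H)=\int f'\xi$ for locally Lipschitz $f$. Hence
$$R(\omega;y,H)=\exp\int\frac{\xi(u)}{u-\omega}\,du,\qquad\Delta=\int_0^1\xi,\qquad\int_{-\infty}^0\xi=\operatorname{tr}H_--\operatorname{tr}H'_-\le\nu.$$
The last step uses $\operatorname{tr}H'_-\ge-\operatorname{tr}\{\mathbf 1_{(-\infty,0)}(H)H'\}$.

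Only $u<-a$ contributes negatively to $\log|R(\omega_a;y,H)|$. Since $0\le\xi\le1$,
$$-\log|R(\omega_a;y,H)|\le\int_0^\nu(s^2+\kappa^2)^{-1/2}ds\le\log(1+2\nu/\kappa).$$

Set $Q=\int_0^\infty\xi(u)(u+1)^{-2}du\in[\Delta/4,1]$. The part of $\int\xi/(u-\omega_a)$ over $u<0$ has modulus at most $\nu/\kappa$. For $u\ge0$ we have $0\le\operatorname{Im}(u-\omega_a)^{-1}\le\kappa(u+1)^{-2}$, and
$$\operatorname{Re}\left(\frac1{u-\omega_1}-\frac1{u-\omega_2}\right)=\frac{(u+1)(u+2)-\kappa^2}{\{(u+1)^2+\kappa^2\}\{(u+2)^2+\kappa^2\}}\ge\frac1{3(u+1)^2}.$$
Thus $|\vartheta_a|\le\kappa Q+g$ and $Q/3\le\rho_1-\rho_2+2g$. Squaring gives (S.4). ∎

### S2 Proof of Theorem 1

Constants in this proof depend only on $K$ and $\Lambda$. Note that $K_4\le K$. Write $W=W_k$ and $W_{(i)}=W-x_ix_i^{\mathsf T}$, and put
$$L=\tfrac14tk\,d^{-(1-2/p)}\ge\tfrac14tk^{2/p},\qquad b=(\sqrt k+\sqrt d)^2-4L.$$
We must bound the probability of $\Omega=\{\lambda_{\max}(W)\le b\}$.

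This event is empty if $L>k$. Decreasing $t$ by a constant factor, we may therefore assume $L\le c_0k$ for a small constant $c_0$. We may also assume that $t$ exceeds a large constant, since otherwise the claim is trivial.

Let $z_a=b-L\omega_a$ and $\gamma=\max_a|\frac12\log(z_a/b)|$. For small $c_0$,
$$k\le|z_a|\le(\sqrt k+\sqrt d)^2-L\le4k,\qquad\gamma\le CL/k\le\kappa.$$
Define
$$w_a(x,V)=\sqrt{z_a/k}\;R(z_a;x,V),\qquad\zeta(x,V)=(1-w_1,1-w_2)\in\mathbb C^2.$$
Let $\hat\zeta$ be the radial projection of $\zeta$ onto the ball of radius $\ell=C_1(k/L)^{2/(p-2)}$, where $C_1$ is a large constant. With $h(\zeta)=\min(|\zeta|^2,|\zeta|)$, set
$$\phi(x,V)=\operatorname{Re}(\hat\zeta_1+\hat\zeta_2)+\tfrac16h(\hat\zeta),\qquad G(V)=\mathbb E_xh(\hat\zeta(x,V)),\qquad D(V)=G(V)+L/k,$$
$$T=\mathbb E_x\phi(x,W)-\frac1k\sum_{i=1}^k\phi(x_i,W_{(i)}).$$
We show that $T/D(W)$ is bounded below on $\Omega$ but has small mean absolute value.

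**Step 1: $T\ge cD(W)$ on $\Omega$.** Write $w_{ai}=w_a(x_i,W_{(i)})$ and $\zeta_i=\zeta(x_i,W_{(i)})$. By (S.2) and (S.3),
$$\operatorname{Re}\left\{\frac1k\sum_iw_{ai}^{-1}+\mathbb E_xw_a(x,W)\right\}=\operatorname{Re}\frac{k-d+z_a}{\sqrt{kz_a}}\le2-c_1\frac Lk,\tag{S.5}$$
where $c_1=1/(8\sqrt\Lambda)$.

On $\Omega$, apply Lemma S.1 with $H=(b-W)/L\succeq0$ and $y=x_i/\sqrt L$, so that $\nu=0$. Here $R(\omega_a;y,H)=R(z_a;x_i,W_{(i)})^{-1}$, and $w_{ai}^{-1}$ has the form in the lemma. Writing $w_{ai}=r_ae^{-\mathrm i\vartheta_a}$, we get $r_a\le2$, and hence $|\zeta_i|\le5$.

Put $J=\sum_a(r_a-1)^2/r_a$. As $(r-1)^2/r\ge(\log r)^2$, (S.4) gives $J\ge Q^2/36-2\gamma^2$, and then $\sum_a\vartheta_a^2\le J/10+5\gamma^2$. Also $\cos\vartheta_a\ge1/2$ and $|\zeta_i|^2\le2(J+\sum_a\vartheta_a^2)$. Therefore
$$\sum_a\operatorname{Re}(w_{ai}+w_{ai}^{-1}-2)\ge\tfrac12J-\sum_a\vartheta_a^2\ge\tfrac16|\zeta_i|^2-7\gamma^2.$$
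Sum (S.5) over $a$ and insert this bound. Since $\hat\zeta_i=\zeta_i$ and $h(\zeta_i)\le|\zeta_i|^2$,
$$T\ge2c_1L/k-7\gamma^2+\tfrac16G(W)-2\,\mathbb E_x|\zeta(x,W)-\hat\zeta(x,W)|.\tag{S.6}$$

On $\Omega$, the number $\sqrt{z_a/k}\;x^{\mathsf T}(z_a-W)^{-1}x$ lies in the sector $|\arg|\le2\kappa$. Putting $q=x^{\mathsf T}(b+L-W)^{-1}x$, it follows that
$$\operatorname{Re}\hat\zeta_a(x,W)\ge-1,\qquad q/2-3\le|\zeta(x,W)|\le C(1+q).$$

If $G(W)\ge108$, we use $\phi(x_i,W_{(i)})\le7$ to get $T\ge G(W)/6-9\ge cD(W)$ directly.

Suppose instead that $G(W)<108$, and let $\mu=\mathbb E_xq$. By (S.1) and the Paley–Zygmund inequality, $q\ge\mu/2$ with probability at least $1/(4K)$. Taking $C_1\ge432K$, we must have $\mu/4-3<432K$, since otherwise $G(W)\ge108$. Now (S.1) gives $\mathbb E_x|\zeta|^{p/2}\le C$, with $C$ independent of $C_1$. Hence
$$\mathbb E_x|\zeta-\hat\zeta|\le C\ell^{1-p/2}\le\frac{C}{C_1}\frac Lk.$$
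For large $C_1$ and small $c_0$, (S.6) again gives $T\ge cD(W)$.

**Step 2: stability.** Fix any real symmetric $V$. Let $\|\cdot\|_2$ denote the $L^2$ norm over $x$, and write
$$D=D(V),\qquad\bar\phi=\phi-\mathbb E_x\phi,\qquad m(x)=\min\{1,|\hat\zeta(x,V)|\}+\gamma\le2.$$
Then
$$\|m\|_2^2\le CD,\qquad\|\bar\phi(\cdot,V)\|_2^2\le C\ell D,\qquad\mathbb E_x\{|\bar\phi(x,V)|\,m(x)\}\le CD.\tag{S.7}$$
The first bound is immediate. The second uses $|\phi|\le2|\hat\zeta|$ and $|\hat\zeta|^2\le\ell h(\hat\zeta)$. The third uses
$$|\hat\zeta|\min(1,|\hat\zeta|)=h(\hat\zeta),\qquad\mathbb E_x|\hat\zeta|\le\sqrt D+D,\qquad\gamma\le\mathbb E_xm\le C\min(1,\sqrt D).$$

Let $V'=V+x'x'^{\mathsf T}$, $v=(V-z_a)^{-1}x'$ and $R'=R(z_a;x',V)$. The Sherman–Morrison formula and the resolvent identity give
$$|w_a(x,V')-w_a(x,V)|\le\frac{2|x^{\mathsf T}v|^2}{|R'|},\qquad\|v\|^2=\frac{|\operatorname{Im}R'|}{\kappa L}.$$
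Every nonzero complex $w$ satisfies $|\sin\arg w|\le\min(1,|1-w|)$. Hence $|\operatorname{Im}R'|/|R'|\le m(x')$.

Put $\eta=(k/L^3)^{1/2}$, so that $\eta\le Ct^{-3/2}$ because $p\le6$. Using (S.1) with four moments, and $D\ge L/k$, we obtain
$$\|\hat\zeta(\cdot,V')-\hat\zeta(\cdot,V)\|_2\le Cm(x')/L\le C\eta\,m(x')\sqrt D.\tag{S.8}$$

Both $\phi$ and $\sqrt h$ are Lipschitz functions of $\hat\zeta$. So the right side of (S.8), with a larger $C$, also bounds $\|\phi(\cdot,V')-\phi(\cdot,V)\|_2$ and $|\sqrt{D(V')}-\sqrt D|$. As $\eta$ is small, $D/2\le D(V')\le2D$. Consequently the functions
$$f(x,x')=\frac{\bar\phi(x,V')-\bar\phi(x,V)}{D(V')},\qquad g(x')=\frac1{D(V')}-\frac1D$$
satisfy
$$\|f(\cdot,x')\|_2\le C\eta\,m(x')/\sqrt D,\qquad|g(x')|\le C\eta\,m(x')/D.\tag{S.9}$$

**Step 3: the size of $T/D(W)$.** We use a self-normalized form of the second moment calculation for leave-one-out estimates (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002).

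Let $u(x,V)=\bar\phi(x,V)/D(V)$ and $u_i=u(x_i,W_{(i)})$. By (S.7), $\mathbb Eu_i^2\le C\ell k/L$.

To bound $\mathbb Eu_1u_2$, condition on $V=\sum_{i\ge3}x_ix_i^{\mathsf T}$. Since $u$ is centred in its first argument, the conditional mean is unchanged if we subtract $u(x_1,V)$ from $u_1$ and $u(x_2,V)$ from $u_2$. It therefore equals
$$\mathbb E\left[\{f(x_1,x_2)+\bar\phi(x_1,V)g(x_2)\}\{f(x_2,x_1)+\bar\phi(x_2,V)g(x_1)\}\right].$$
By (S.7) and (S.9), each of the four products contributes at most $C\eta^2$ in absolute value:

- The product of the two $f$ terms is bounded by $\mathbb Ef^2\le C\eta^2$.
- Each cross term is bounded by $\|g\|_2\,\mathbb E_{x'}\{|\bar\phi(x',V)|\,\|f(\cdot,x')\|_2\}\le C\eta^2$.
- The last term is $\{\mathbb E_x\bar\phi(x,V)g(x)\}^2\le C\eta^2$.

Thus $\mathbb E(k^{-1}\sum_iu_i)^2\le C(\ell/L+\eta^2)$.

Finally, with $g_i=D(W)^{-1}-D(W_{(i)})^{-1}$,
$$-\frac T{D(W)}=\frac1k\sum_i\left[u_i+\bar\phi(x_i,W_{(i)})g_i-\frac{\mathbb E_x\{\phi(x,W)-\phi(x,W_{(i)})\}}{D(W)}\right].$$
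By Step 2 with $V=W_{(i)}$ and $x'=x_i$, the second and third terms have mean absolute value at most $C\eta$. Step 1 and Markov's inequality now give
$$\Pr(\Omega)\le C\left(\sqrt{\ell/L}+\eta\right).$$
Since $\ell/L=C_1(L/k^{2/p})^{-p/(p-2)}\le Ct^{-3/2}$, the theorem follows. ∎

### S3 Proof of Theorem 2

Constants in this section are absolute. Put $\theta=1/80$.

**Lemma S.2.** *In Lemma S.1 let $\beta=1$ and $\gamma\le\kappa$. For all $X,Y\ge0$,*
$$\sum_a\operatorname{Re}(X/w_a+Yw_a)\ge4\sqrt{XY}\cosh(\theta\Delta)-C(X+Y)\{\min(\nu,\nu^2)+\gamma^2\}.$$

*Proof.* Suppose first that $\nu\ge\kappa^2$. In $1+y^{\mathsf T}(H-\omega_a)^{-1}y$, the negative eigenvalues of $H$ contribute at most $\nu/\kappa$ in modulus, and the rest has argument in $[0,\kappa]$. Hence $\operatorname{Re}w_a\ge-C\nu$. Also $|w_a|^{-1}\le C(1+\nu)$ by Lemma S.1. The claim follows because $1+\nu\le C\min(\nu,\nu^2)$.

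Now suppose that $\nu<\kappa^2$. Then $g\le2\kappa$, and $\cos\vartheta_a\ge1-\kappa^2Q^2-g^2\ge1/2$. By the arithmetic–geometric mean inequality,
$$\sum_a(Xe^{-\rho_a}+Ye^{\rho_a})\ge4\sqrt{XY}\cosh\frac{\rho_1-\rho_2}2.$$
With (S.4), the left side of the claim is therefore at least
$$4\sqrt{XY}\left\{1-\kappa^2Q^2-g^2+\frac{(\rho_1-\rho_2)^2}{16}\right\}\ge4\sqrt{XY}\left(1+\frac{Q^2}{400}-2g^2\right).$$
Finally, $1+Q^2/400\ge1+\theta^2\Delta^2\ge\cosh(\theta\Delta)$. ∎

**Parameters.** Put $\tau=\delta\sqrt d$. The hypothesis of Theorem 2 says that for $p=4$ or $p=2$, where $K_2=1$,
$$kK_p\{r/(\tau\sqrt k)\}^{p/2}\le c^{p/2}\,\tau\sqrt d.\tag{S.10}$$
Replacing $\delta$ by $c_0\delta$ and decreasing $c$, we may assume $\tau\le c_0\sqrt d$ for a small constant $c_0$. Set
$$L=\tau\sqrt k/100,\qquad b=(\sqrt k-\sqrt d+\tau/2)^2,\qquad z_a=b+L\omega_a,\qquad m=\lceil L\rceil+1.$$
For small $c$, (S.10) implies $L\ge r\ge1$.

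Since $k\ge2d$, we have $\sqrt k-\sqrt d\ge0.29\sqrt k$. It follows that
$$b+L\le(\sqrt k-\sqrt d+\tau)^2,\qquad\left|\sqrt{|z_a|}-\sqrt b\right|\le\frac\tau{10},\qquad\gamma:=\max_a\left|\tfrac12\log\frac{z_a}b\right|\le\frac{C\tau}{\sqrt k}.$$
For $k\le j\le k+m$ we have $\sqrt j-\sqrt k\le\tau/50$, and so $|\sqrt j-\sqrt{|z_a|}|\le\sqrt d-\tau/4$. By (S.3),
$$\operatorname{Re}\{\sqrt{b/z_a}\,(j-d+z_a)\}\le2\sqrt{jb}-\tau\sqrt d/8.\tag{S.11}$$

**A weighted identity.** Define
$$H_j=(W_j-b)/L,\qquad N_j=\operatorname{tr}\chi(H_j),\qquad\Psi_j=e^{-\theta N_j},\qquad f_j=\mathbb E\Psi_j^2.$$
The soft count $N_j$ lies between the numbers of eigenvalues of $W_j$ below $b$ and below $b+L$. By Lemma S.1, $\Delta_j=N_{j-1}-N_j\in[0,1]$, so $f_j$ is nondecreasing.

Let $c_j=\sin\{\pi(j-k)/m\}$ for $k\le j\le k+m$. Weights of this kind appear in Friedman's (1993) form of the Alon–Boppana bound. All sums over $j$ below are over $k<j\le k+m$. Put
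$$X_j=jc_j^2\Psi_j^2,\qquad Y_j=bc_{j-1}^2\Psi_{j-1}^2,\qquad w_{aj}=\sqrt{z_a/b}\;R(z_a;x_j,W_{j-1}).$$

The weight $\Psi_j$ is symmetric in $x_1,\dots,x_j$, so the first line of (S.2) evaluates $\mathbb E(X_j/w_{aj})$. The weight $\Psi_{j-1}$ is independent of $x_j$, so the second line evaluates $\mathbb E(Y_jw_{aj})$. Because $c_k=c_{k+m}=0$, the traces telescope:
$$\sum_j\mathbb E(X_j/w_{aj}+Y_jw_{aj})=\sum_jc_j^2f_j\sqrt{b/z_a}\,(j-d+z_a).\tag{S.12}$$

Apply Lemma S.2 with $H=H_{j-1}$ and $y=x_j/\sqrt L$, and call the resulting value of $\nu$ by the name $\nu_j$. The main term is
$$4\sqrt{X_jY_j}\cosh(\theta\Delta_j)=2\sqrt{jb}\,c_jc_{j-1}(\Psi_j^2+\Psi_{j-1}^2).$$
For interior $j$ we have $c_{j-1}+c_{j+1}=2\cos(\pi/m)c_j$. The expected sum of the main terms is thus at least $4\cos(\pi/m)\sum_j\sqrt{jb}\,c_j^2f_j$. Comparing with (S.11) and (S.12), and using $\min(\nu,\nu^2)\le\nu^{p/2}$, we obtain
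$$\frac{\tau\sqrt d}4\sum_jc_j^2f_j\le C\left(\frac k{L^2}+\tau^2\right)\sum_jc_j^2f_j+C\sum_j\mathbb E\{(X_j+Y_j)\nu_j^{p/2}\}.\tag{S.13}$$

**The error terms.** By (S.1), $\mathbb E(\nu_j^{p/2}\mid W_{j-1})\le K_p(N_{j-1}/L)^{p/2}$. For every $N\ge0$, splitting at $N=2r/\theta$ shows that
$$N^{p/2}e^{-2\theta N}\le Cr^{p/2}(e^{-2\theta N}+e^{-2r}).$$
Since $\Psi_j\le e^\theta\Psi_{j-1}$ and $f_{j-1}\le f_j$, the last sum in (S.13) is at most
$$CkK_p(r/L)^{p/2}\sum_jc_j^2(f_j+e^{-2r}).$$

We also have $L^{-2}\le K_p(r/L)^{p/2}$ and $\tau^2\le c_0\tau\sqrt d$. By (S.10), for small $c_0$ and $c$, the right side of (S.13) is at most $\frac18\tau\sqrt d\sum_jc_j^2(f_j+e^{-2r})$. Hence $\sum_jc_j^2f_j\le e^{-2r}\sum_jc_j^2$, and monotonicity gives $f_k\le e^{-2r}$.

By Markov's inequality, $\Pr(N_k\le r)\le e^{2\theta r}f_k\le e^{-r}$. When $N_k>r$, more than $r$ eigenvalues of $W_k$ lie below $(\sqrt k-\sqrt d+\tau)^2$, which is the assertion. ∎

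### S4 Proof of Theorem 3

We use the following result of Feldheim and Sodin (2010). Let $E$ be a $k\times d$ matrix of independent uniform signs, with $d/k\to\alpha\in(0,1)$. Then both
$$\frac{\lambda_{\max}(E^{\mathsf T}E)-(\sqrt k+\sqrt d)^2}{(\sqrt k+\sqrt d)(d^{-1/2}+k^{-1/2})^{1/3}}\quad\text{and}\quad\frac{(\sqrt k-\sqrt d)^2-\lambda_{\min}(E^{\mathsf T}E)}{(\sqrt k-\sqrt d)(d^{-1/2}-k^{-1/2})^{1/3}}\tag{S.14}$$
converge in distribution to the Tracy–Widom law $F_1$. The same holds for standard Gaussian entries. The function $F_1$ is continuous and everywhere positive.

Let $F$ be the $2^d\times d$ full factorial design, whose rows are all the sign vectors. A uniformly chosen row has $K_4\le3$ and $K_6\le15$.

*(b)* Take $A=F$, so that $M=E^{\mathsf T}E/k$. Since $1-\lambda_{\min}(M)\to2\sqrt\alpha-\alpha<2\sqrt\alpha+\alpha$ in probability, the largest eigenvalue decides the embedding. The first limit in (S.14) gives the first claim.

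The function $k\mapsto k/2-(\sqrt k-\sqrt d)^2$ vanishes at $k_*$, with derivative $-(\sqrt2-1)/2$. At $k=\lfloor k_*-td^{1/3}\rfloor$ it is asymptotic to $(\sqrt2-1)td^{1/3}/2$. The second limit in (S.14) gives the second claim.

*(a)* Let $A$ consist of $N=\lceil k/\eta\rceil$ stacked copies of $F$, one of them multiplied by $N^{1/p}$. Then $n=N2^d$ and
$$A^{\mathsf T}A=nvI_d,\qquad v=1+(N^{2/p}-1)/N.$$
The vector $x$ is a uniformly chosen row divided by $\sqrt v$, so $K_p\le2\cdot15$. Every leverage score is at most $d2^{-d}$.

With probability at least $1-k/N\ge1-\eta$, the sketch misses the enlarged copy. Conditionally on this, $M$ is distributed as $E^{\mathsf T}E/(kv)$. Here $v-1$ has order $d^{-(1-2/p)}$, which dominates $d^{-2/3}$ because $p<6$.

By (S.14), for small enough $c>0$ we have $\lambda_{\max}(M)\le1+\epsilon_*-c\,d^{-(1-2/p)}$ with conditional probability tending to one. The smallest eigenvalue is handled as in (b). For the Gaussian sketch, (S.14) shows that the same inequality has vanishing probability.

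*(c)* Let $A$ be $F$ followed by $2^d$ zero rows, so that $K_4\le6$. With probability $2^{-k}$ no zero row is sampled, and then $M$ is distributed as $2E^{\mathsf T}E/k$. For $k=5d$ its smallest eigenvalue converges in probability to $2(1-5^{-1/2})^2>1/2$. ∎
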